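\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,geometry,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\qed}{\hfill$\square$\medskip}

\begin{document}

\title{Optimal rates for screening overlapping feature groups via Gini distance correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sang and Dang screen a prespecified list of disjoint feature groups by their Gini distance correlation (GDC) with a categorical response. Their guarantee weakens as the list grows. We find how far it can be improved when the groups may overlap or be chosen from the data. Suppose that the $p$ features are uniformly bounded, that their Gini mean differences and the class probabilities are bounded away from zero, and that $p\ge n^8$ and $\log p=o(n)$. Then the sample GDC is accurate to order $\sqrt{\log p/n}$ for all $2^p-1$ groups at once, with no further logarithmic factor. Among groups of at most $q$ features, the weakest GDC that can be screened is of order $\min\{\sqrt q\log p/n,\sqrt{\log p/n}\}$. Both orders are matched by a lower bound for all procedures. We also obtain the exact orders under coordinatewise moment conditions stronger than a second moment, where they are attained by clipping the features. For sub-exponential features, the unclipped GDC is uniformly consistent if $\log p=o(\sqrt n)$, and it can fail if $\log p/\sqrt n\to\infty$.
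\end{abstract}

\noindent{\bf Keywords:} Gaussian complexity; Gini distance correlation; Minimax lower bound; Overlapping groups; Sure independence screening.

\vskip.2cm
\noindent\textit{MSC 2020 subject classification}: 62H30, 62C20

\section{Introduction}

Sure independence screening \cite{FL} discards most of a very large set of predictors by ranking them with a measure of dependence. Model-free measures used for this purpose include the distance correlation \cite{LZZ} and, for a categorical response, the mean variance index \cite{CLZ}. The Gini distance correlation (GDC) \cite{Dang} relates a categorical response to a vector of any dimension, so it can score a whole group of predictors. Sang and Dang \cite{SD} built a grouped screening procedure on it. With $r$ disjoint groups, sub-exponential tails and a fixed number of classes, their bound gives uniform accuracy $n^{-\kappa}$ when $\log r=o(n^{(1-2\kappa)/3})$. Related work uses bounded kernels \cite{Zhang19}, truncation \cite{MKR} or other measures of dependence \cite{CLK,Zhang26}. These results also concern a list of candidates fixed in advance.

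In applications the list is often not fixed. The breast cancer analysis in \cite{SD} uses groups of up to 200 genes, some drawn with replacement and some formed by sorting the observed marginal correlations. To cover every such choice, a bound must hold for all subsets of the predictors. There are roughly $p^q$ subsets of size $q\ll p$, so a union bound says nothing once $q\log p$ exceeds $n$. For the multiple correlation of linear regression this cost is real: the best subset of $q$ noise variables has a squared correlation of order $q\log p/n$ \cite{FSZ}.

The closest results that avoid the union bound come from kernel learning. Searching over convex combinations of $p$ kernels costs only $\log p$ \cite{CMR,YC}, and the same is true for Lipschitz functions of a weighted distance \cite{LR}. The Euclidean distance on a group is the square root of a convex combination, and the square root is not Lipschitz at zero. Maurey's sampling argument \cite{Pisier} and the entropy integral still apply, but they lose a logarithmic factor. We know of no earlier sharp rate for this problem.

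We determine the optimal rates. For bounded predictors whose Gini mean differences stay away from zero, with class probabilities bounded below, $p\ge n^8$ and $\log p=o(n)$, the findings are as follows.
\begin{enumerate}
\item The number of groups drops out. All $2^p-1$ correlations are estimated within $O(\sqrt{\log p/n})$, the order that a union bound gives for the $p$ single predictors.
\item A search over groups of size at most $q$ needs a signal of order $\sqrt q\log p/n$. This requirement stops growing at $q\asymp n/\log p$.
\item No procedure improves either order.
\end{enumerate}
The first statement also allows a diverging number of classes. For unbounded predictors, the rates are multiplied by an explicit tail factor, which is again optimal. The main tool is a bound, free of extra logarithms, on the Gaussian complexity of the square root of a convex hull (Lemma \ref{gauss}).

Section \ref{sec:main} sets up the problem and states the upper and lower bounds. Section \ref{sec:ex} gives the least favorable distribution and an example in which the unclipped statistic fails. Section \ref{sec:disc} discusses what remains open, and the Appendix contains the proofs.

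\section{Grouped feature screening with overlapping groups}\label{sec:main}

Let $Y\in\{1,\dots,K\}$, $K\ge2$, have probabilities $p_k>0$, and put $p_*=\min_kp_k$. The predictor $X=(X_1,\dots,X_p)$ has law $F$, and law $F_k$ given $Y=k$. We observe $n$ independent copies of $(X,Y)$, of which $n_k$ fall in class $k$. A \emph{group} is any nonempty $S\subseteq\{1,\dots,p\}$. We write $L=\log p$ and assume $2\le L\le n$ throughout.

\subsection{Gini distance correlation}

For a group $S$, let
\[
d_S(x,x')=\Big\{\frac1{|S|}\sum_{j\in S}(x_j-x_j')^2\Big\}^{1/2},\qquad
\Delta_S=\iint d_S\,dF\,dF,\qquad \Delta_{S|k}=\iint d_S\,dF_k\,dF_k .
\]
With $W_S=\sum_kp_k\Delta_{S|k}$, the GDC of $X_S$ and $Y$ is
\[
\rho_S=1-W_S/\Delta_S .
\]
The factor $|S|^{-1/2}$ cancels, so this is the correlation of \cite{Dang,SD}. It lies in $[0,1]$ and vanishes exactly when $X_S$ and $Y$ are independent.

Let $\hat\Delta_S$ be the average of $d_S$ over all pairs of distinct observations. Let $\hat\Delta_{S|k}$ be the same average within class $k$, taken as zero if $n_k\le1$. The estimator of \cite{SD} is
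\[
\hat\rho_S=1-\hat W_S/\hat\Delta_S,\qquad \hat W_S=\sum_k\hat p_k\hat\Delta_{S|k},\qquad \hat p_k=n_k/n,
\]
with $\hat\rho_S=0$ if $\hat\Delta_S=0$.

\subsection{GDC based screening over all groups}

Our two conditions concern one predictor at a time. The dependence among predictors is arbitrary.
\begin{description}
\item[C1] Either $|X_j|\le1$ for all $j$ (the bounded case), or $\E\psi(|X_j|)\le1$ for all $j$. Here $\psi:[0,\infty)\to[0,\infty)$ is a given continuous function such that $\psi(1)=1$ and $\psi(x)/x^2$ is nondecreasing.
\item[C2] $\Delta_{\{j\}}\ge\sigma>0$ for all $j$.
\end{description}
After a common rescaling of the predictors, the sub-exponential condition of \cite{SD} implies \textbf{C1} with $\psi(x)=x^2e^{x-1}$. Condition \textbf{C2} is not among the conditions of \cite{SD}; Example 3.1 shows that it cannot be dropped here. By Jensen's inequality, it gives $\Delta_S\ge\sigma$ for every $S$.

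For $u\ge1$, put $M(u)=\psi^{-1}(u)$, with $M(u)=1$ in the bounded case. Let $\tilde\Delta_S,\tilde W_S,\tilde\rho_S$ be the sample quantities computed after clipping each predictor to $[-M(n/L),M(n/L)]$. In the bounded case nothing is clipped and $\tilde\rho_S=\hat\rho_S$. The rates are
\[
\delta_*=M(n/L)\sqrt{L/n},\qquad
\delta_q=M(m)\,\frac{\sqrt m\,L}{n},\quad\text{where } m=\min\{q,\lfloor n/L\rfloor\}.
\]
Since $M(u)$ is nondecreasing and $M(u)/\sqrt u$ is nonincreasing, we have $\delta_*/2\le\delta_q\le\delta_*$ for $q\ge\lfloor n/L\rfloor$. Also, $\delta_*\to0$ if $L=o(n)$ and either the predictors are bounded or $\psi(x)/x^2\to\infty$.

\begin{theorem}[Uniform convergence]\label{unif}
There are absolute constants $c,C>0$ such that, under \textbf{C1} and \textbf{C2}, if $\delta_*\le c\sigma$, then
\[
P\Big(\max_{S}|\tilde\rho_S-\rho_S|>\frac{C\delta_*}{\sigma}\Big)\le\frac3p+ne^{-(n-1)p_*},
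\]
where the maximum runs over all $2^p-1$ groups.
\end{theorem}

For example, let the tails be sub-exponential, $\sigma$ fixed, $p\to\infty$, and $1/p_*=O(n^{\tau})$ with $\tau<1$. The error is then $o(n^{-\kappa})$, with probability tending to one, whenever $\log p=O(n^\omega)$ with $\omega<\min\{1,1-2\kappa\}$. The number of groups may thus be doubly exponential in a power of $n$. When the group size is limited, weaker signals can be screened.

\begin{theorem}[Sure screening]\label{screen}
There are constants $c,C>0$, depending only on $\sigma$ and $p_*$, with the following property. Assume \textbf{C1}, \textbf{C2} and $\delta_*\le c$, and fix $q$. With probability at least $1-C/p$,
\begin{equation}\label{two}
\rho_S/8-C\delta_q\le\tilde\rho_S\le8\rho_S+C\delta_q\qquad\text{for all } |S|\le q .
\end{equation}
On this event, $\hat{\cal A}=\{S:|S|\le q,\ \tilde\rho_S>C\delta_q\}$ contains every group of size at most $q$ with $\rho_S>16C\delta_q$, and no group that is independent of $Y$.
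\end{theorem}

A constant factor below this level, it is impossible to retain even one relevant predictor.

\begin{theorem}[Lower bound]\label{lower}
Fix the class probabilities, the tail condition \textbf{C1} and $q$. Suppose that $\sigma\le1/6$ and $p\ge m^8$. Let $v=\pi(1-\pi)$, where $\pi\in(0,1)$ is the probability of some set of classes. Consider any rule, possibly randomized, that retains at most $p^{1/4}$ predictors. There are a distribution satisfying \textbf{C1} and \textbf{C2} and a group $S$ of size $m$ such that $X_{S^c}$ is independent of $Y$,
\[
\rho_S\ge c\,v\,\delta_q,\qquad\text{and}\qquad P(\text{the rule retains a member of } S)\le2p^{-1/8}.
\]
Here $c>0$ is an absolute constant.
\end{theorem}

One can always take $v\ge p_*/2$. If $\max_kp_k\le2/3$, one can take $v\ge2/9$, whatever $K$ is. The condition $p\ge m^8$ holds if $p\ge n^8$.

Theorem \ref{lower} applies to procedures that select groups. Suppose that a family contains $S$ and no group independent of $Y$. Its smallest member has at most $m\le p^{1/4}$ elements and must meet $S$. So every procedure has worst-case probability at most $2p^{-1/8}$ of returning such a family. The same holds for estimating all $\rho_S$, $|S|\le q$, with error less than $cv\delta_q/2$, since thresholding the estimates would give such a family. Hence the orders in Theorems \ref{unif} and \ref{screen} are both optimal. Table \ref{rates} lists them.

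\begin{table}[h]
\centering
\caption{Optimal orders for fixed $\sigma\le1/6$ and $p_*$, with $p\ge n^8$ and $L=\log p=o(n)$.\label{rates}}
\medskip
\begin{tabular}{llll}\toprule
Predictors & $\psi(x)$ & Screening, $q\le n/L$ & Screening or estimating all groups\\ \midrule
Bounded & & $\sqrt q\,L/n$ & $\sqrt{L/n}$\\
Sub-Gaussian & $x^2e^{x^2-1}$ & $\sqrt{q\log(eq)}\,L/n$ & $\sqrt{(L/n)\log(n/L)}$\\
Sub-exponential & $x^2e^{x-1}$ & $\sqrt q\log(eq)\,L/n$ & $\sqrt{L/n}\,\log(n/L)$\\
Moment $\alpha>2$ & $x^\alpha$ & $q^{1/2+1/\alpha}L/n$ & $(L/n)^{1/2-1/\alpha}$\\ \bottomrule
\end{tabular}
\end{table}

In the setting of the table, take sub-exponential tails, $\log p\asymp n^\omega$ with $0<\omega<1$, $q\asymp n^\gamma$, and signal $n^{-\kappa}$. Sure screening is possible if
\[
\kappa<\max\{1-\omega-\gamma/2,\ (1-\omega)/2\},
\]
and impossible if the strict inequality is reversed. In particular, the restriction $\kappa<1/2$ of \cite{SD} can be lifted for small groups when $\omega<1/2$, but it is necessary when all groups are candidates.

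\begin{remark}[Ranking consistency]
On the event of Theorem \ref{unif}, any two groups whose correlations differ by more than $2C\delta_*/\sigma$ are ranked correctly, even if they were chosen from the same data. The order of this gap is optimal. To see this, apply Theorem \ref{lower} with $q=p$ to the rule that retains the top-ranked group of size at most $m$.
\end{remark}

\begin{remark}
If $\psi(x)=x^2$, then $\delta_*=1$. By Theorem \ref{lower}, a bound on second moments alone allows a group of size $\lfloor n/L\rfloor$ with a constant GDC to escape every procedure.
\end{remark}

\section{Examples}\label{sec:ex}

\noindent{\bf\textit{Example 3.1 (Rare activations over a common factor)}}

Let $Z$ be Bernoulli$(1/2)$, let $B_1,\dots,B_p$ be Bernoulli$(\theta)$ with $\theta=1/(2m)$, and set
\[
X_j=\{Z+2M(m)B_j\}/3 .
\]
Let $P_0$ be the law under which $Z,B_1,\dots,B_p,Y$ are independent. Take a set $\cal C$ of classes of probability $\pi$, and put $s(y)=\ind(y\in{\cal C})-\pi$. For $|S|=m$, define $P_S$ by
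\begin{equation}\label{alt}
\frac{dP_S}{dP_0}=1+\eta\,s(Y)\{\ind(B_S=0)-a\},\qquad a=(1-\theta)^m,\qquad \eta^2=\frac{mL}{4n}\le\frac14 .
\end{equation}
The response depends on the predictors only through whether some member of $S$ is activated. These laws prove Theorem \ref{lower}. One activation moves an observation by about $M(m)/\sqrt m$ in the distance $d_S$, and multiplying this by $\eta^2$ gives the order $\delta_q$.

If we set $Z\equiv0$ in the bounded case, \textbf{C2} is lost, and the same proof gives $\rho_S\ge cv\,mL/n$. Without \textbf{C2}, therefore, a constant signal can be missed even with bounded predictors.

\medskip
\noindent{\bf\textit{Example 3.2 (The unclipped statistic under sub-exponential tails)}}

Assume \textbf{C1} with $\psi(x)=x^2e^{x-1}$ and \textbf{C2}, with $\sigma$ and $p_*$ fixed and $p\to\infty$. If $\log p=o(\sqrt n)$, then $\max_S|\hat\rho_S-\rho_S|\to0$ in probability.

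The order $\sqrt n$ cannot be raised. Take two equally likely classes, and let the predictors be i.i.d.\ exponential with mean $1/4$ and independent of $Y$. Both conditions hold, and every $\rho_S$ is zero. If $\log p/\sqrt n\to\infty$, there is a data-dependent group $\hat S$ with
\[
\hat\rho_{\hat S}\to3-2\sqrt2\approx0.17\quad\text{in probability.}
\]
The clipped statistic remains uniformly consistent as long as $\log p=o(n)$.

\section{Conclusions and Discussion}\label{sec:disc}

Under \textbf{C1} and \textbf{C2}, the cost of searching over groups is governed by the number of predictors, their tails and the group size. It stops growing once the size reaches $n/\log p$. In particular, Theorem \ref{unif} covers groups formed from the observed marginal correlations.

Our results are statistical. They apply to the output of any search, but they do not provide a fast search over all groups. The clipping level requires knowledge of $\psi$, and the constants are not optimized. Finally, the constants in Theorem \ref{screen} depend on $p_*$. We have not determined the optimal dependence on a diverging $K$ when $q\ll n/\log p$.

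\section{Appendix}

Below, $C$ and $c$ may change from line to line, $H$ is Shannon entropy, and $\|\xi\|_u=(\E|\xi|^u)^{1/u}$. We use symmetrization, the contraction principle and the comparison of Rademacher with Gaussian averages in their standard forms \cite{LT}. The first lemma collects the other known results that we need.

\begin{lemma}\label{known}
\begin{enumerate}
\item[(a)] \cite{Tal} If a real variable $\xi$ has an absolutely continuous law $\nu$ with distribution function $G$, then $\gamma=\Phi^{-1}(G(\xi))$ is standard normal and $\E(\xi-\gamma)^2\le2\KL(\nu\|N(0,1))$.
\item[(b)] \cite[Theorem 9.21]{OD} A polynomial $Q$ of degree at most two in independent uniform signs satisfies $\|Q\|_u\le(u-1)\|Q\|_2$ for $u\ge2$.
\item[(c)] \cite{McD} Suppose that a function of $n$ independent variables changes by at most $b$ when one variable changes. It exceeds its mean by more than $b\sqrt{nu/2}$ with probability at most $e^{-u}$.
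\item[(d)] \cite{Lyons} The kernel $\kappa_S(x,x')=d_S(x,0)+d_S(x',0)-d_S(x,x')$ is positive semidefinite.
\end{enumerate}
\end{lemma}

By (d), $\|\nu\|_S^2=\iint\kappa_S\,d\nu\,d\nu$ defines a Hilbert seminorm on signed measures with a first moment. It equals $-\iint d_S\,d\nu\,d\nu$ when $\nu$ has total mass zero. Expanding the squares gives
\begin{equation}\label{anova}
\Delta_S-W_S=\sum_kp_k\|F_k-F\|_S^2=\min_\nu\sum_kp_k\|F_k-\nu\|_S^2 .
\end{equation}

Let $\cal W$ be a finite set of probability vectors on $\{1,\dots,p\}$. For a law $\mu$ on $\cal W$, let $\mu^{(N)}$ be the law of $(J_1,\dots,J_N)$ when $w\sim\mu$ and the $J_a$ are then drawn independently from $w$. The next lemma splits $\mu$ into concentrated pieces at a controlled cost in entropy. Decompositions of this general kind appear in \cite{Eldan}. The link between convex envelopes of entropy differences and data processing is taken from \cite{AGKN}.

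\begin{lemma}\label{split}
For every $\mu$ and $N\ge1$, there is a finite mixture representation $\mu=\sum_z\lambda_z\mu_z$ with two properties.
\begin{enumerate}
\item[(a)] $H(\mu)-\sum_z\lambda_zH(\mu_z)\le2\{H(\mu^{(N)})-\sum_z\lambda_zH(\mu_z^{(N)})\}$.
\item[(b)] Let $w\sim\mu_z$, $x\in[0,1]^p$, $T=N\langle w,x\rangle$ and $t=\E T$. Then $\E(T-t)^2\le4t$. If $t\ge1$, then also $\E(T-t)^4\le24e^2t^2$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{split}.}
Put $\Psi(\nu)=H(\nu)-2H(\nu^{(N)})$. Choose a finite representation with positive weights that maximizes $\sum_z\lambda_z\Psi(\mu_z)$. It exists because the convex hull of the graph of $\Psi$ is compact. Comparison with the trivial representation gives (a).

Fix $z$ and $\nu\ll\mu_z$. For small $\beta>0$, write $\mu_z=\beta\nu+(1-\beta)\nu'$ with $\nu'$ a probability. This further split cannot increase the objective. Writing the entropy differences as divergences and dropping a nonnegative term, we get
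\[
2\beta\,\KL(\nu^{(N)}\|\mu_z^{(N)})\le\beta\,\KL(\nu\|\mu_z)+(1-\beta)\KL(\nu'\|\mu_z).
\]
The last term is $O(\beta^2)$. Hence $2\KL(\nu^{(N)}\|\mu_z^{(N)})\le\KL(\nu\|\mu_z)$.

Let $\Lambda(u)=\log\E e^{uT}$ and $G=(u/2)\sum_{a\le N}x_{J_a}$. The variational formula for $\KL$, used twice, gives
\[
\Lambda(u)=\max_\nu\{2\E_{\nu^{(N)}}G-\KL(\nu\|\mu_z)\}\le2\log\E_{\mu_z^{(N)}}e^G\le2\Lambda(u'),\qquad u'=e^{u/2}-1 .
\]
The last step uses $\E(e^G\mid w)\le(1+u'\langle w,x\rangle)^N\le e^{u'T}$.

For $|u|\le1$, we have $|u'|\le0.65|u|$ and $2u'\le u+0.3u^2$, so $2(u'+2u'^2)\le u+2u^2$. Therefore $\Gamma(u)=\Lambda(u)-t(u+2u^2)$ satisfies $\Gamma(u)\le2\Gamma(u')$. Since $\Gamma(u)=O(u^2)$ near zero and $2(0.65)^2<1$, iteration gives $\Gamma(u)\le0$. That is, $\E e^{u(T-t)}\le e^{2tu^2}$ for $|u|\le1$. Letting $u\to0$ gives the variance bound, and taking $u=\pm t^{-1/2}$ gives the fourth moment bound. \qed

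The proof of the next lemma measures each step of a chain by mutual information, as in \cite{AAV}. Lemma \ref{split} lets all scales share one entropy budget of order $\log p$. Approximating the square root by its tangent lines makes the errors summable over the scales.

\begin{lemma}\label{gauss}
Let $x_1,\dots,x_n\in[0,1]^p$ and $g\sim N(0,I_n)$. For an absolute constant $C$,
\[
\E\max_{w\in\cal W}\Big|\sum_{i=1}^ng_i\sqrt{\langle w,x_i\rangle}\Big|\le C\sqrt{n\log p}.
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{gauss}.}
By symmetry, removing the absolute value costs a factor of two and an additive $\sqrt n$. Let $w=w(g)$ maximize the sum without the absolute value, and put $D_i=\langle w,x_i\rangle$.

\emph{Step 1: revealing $w$ in stages.} Let $\mu_{-1}$ be the law of $w$. At level $k=0,1,\dots$, apply Lemma \ref{split} to $\mu_{k-1}$ with $N=4^k$. Using fresh randomness, draw $Z_k=z$ with probability $\lambda_z\mu_z(w)/\mu_{k-1}(w)$, and call the selected component $\mu_k$. Then $\mu_k$ is the law of $w$ given the finite $\sigma$-field $\cF_k=\sigma(Z_0,\dots,Z_k)$.

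Put $R_k=I(w;Z_0,\dots,Z_k)$ and $h_k=4^{-k}\E H(\mu_k^{(4^k)})$, with $R_{-1}=0$ and $h_{-1}=L$. Subadditivity of entropy gives $\E H(\mu_{k-1}^{(4^k)})\le4^kh_{k-1}$. By Lemma \ref{split}(a), $R_k-R_{k-1}\le2\cdot4^k(h_{k-1}-h_k)$. The sum telescopes:
\begin{equation}\label{budget}
\sum_{k\ge0}4^{-k}R_k=\frac43\sum_{k\ge0}4^{-k}(R_k-R_{k-1})\le3L .
\end{equation}
By data processing, $I(g;Z_0,\dots,Z_k)\le R_k$.

\emph{Step 2: tangent lines.} In Steps 2 and 3 we fix $i$ and omit it. Put $T_k=4^kD$ and $t_k=\E(T_k\mid\cF_k)$. Lemma \ref{split}(b) applies to $T_k$ given $\cF_k$. Call level $k$ \emph{high} if $t_k\ge64$, and \emph{low} otherwise. Level $0$ is low. At a high level, define the tangent approximation to $\sqrt D$ and its slope by
\[
f_k=2^{-k}\frac{T_k+t_k}{2\sqrt{t_k}},\qquad a_k=\frac{2^k}{2\sqrt{t_k}} .
\]
At a low level, put $f_k=a_k=0$. For $k\ge1$, write
\[
V_k=f_k-f_{k-1}=b_k+c_kD,\qquad U_k=4^kV_k^2+c_k^2D,
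\]
where $b_k$ and $c_k=a_k-a_{k-1}$ are $\cF_k$-measurable.

Let $e_k=4^k(f_k-\sqrt D)^2+(a_k\sqrt D-\frac12)^2$. At a low level, $e_k=T_k+\frac14$. At a high level,
\[
e_k=\frac{(\sqrt{T_k}-\sqrt{t_k})^4+(\sqrt{T_k}-\sqrt{t_k})^2}{4t_k}
\le\frac{(T_k-t_k)^4}{4t_k^3}+\frac{(T_k-t_k)^2}{4t_k^2}.
\]
In both cases, $\E(e_k\mid\cF_k)\le C/(1+t_k)$. In particular, $f_k\to\sqrt D$ in mean square.

Given $\cF_k$, the variable $t_{k+1}=4\E(T_k\mid\cF_{k+1})$ has mean $4t_k$ and variance at most $64t_k$. Use Chebyshev's inequality, and then $U_{k+1}\le2e_{k+1}+8e_k$. At a high level $k$, this gives
\begin{equation}\label{high}
P(t_{k+1}<2t_k\mid\cF_k)\le16/t_k,\qquad \E(U_{k+1}\mid\cF_k)\le C/t_k .
\end{equation}

Now let $k$ be low. Then $U_{k+1}=0$ unless $k+1$ is high, in which case
\[
U_{k+1}=\frac{(T_{k+1}+t_{k+1})^2+T_{k+1}}{4t_{k+1}} .
\]
Thus $\E(U_{k+1}\mid\cF_{k+1})\le2t_{k+1}$, and so $\E(U_{k+1}\mid\cF_k)\le8t_k$. Jensen's inequality under the size-biased law of $T_k$, together with $\E(T_k^2\mid\cF_k)\le t_k^2+4t_k$, gives
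\[
\E\Big\{\frac{T_k}{(1+T_k)^2}\Bigm|\cF_k\Big\}\ge\frac{t_k}{(5+t_k)^2}\ge\frac{t_k}{69^2}.
\]
Since $T_k=4^kD$, we always have $\sum_kT_k/(1+T_k)^2\le3$. Hence, for every stopping time $\varsigma$,
\begin{equation}\label{low}
\E\sum_{k\ge\varsigma}U_{k+1}\ind(k\text{ is low})\le C\,P(\varsigma<\infty).
\end{equation}

\emph{Step 3: arranging the increments in layers.} Let $\tau_1<\tau_2<\cdots$ be the high levels, with $\tau_h=\infty$ if there are fewer than $h$ of them. At an infinite time, $U$, $V$, $b$, $c$ and $1/t$ are read as zero. If $t_{\tau_h+1}\ge2t_{\tau_h}$, then $\tau_{h+1}=\tau_h+1$. Otherwise we still have $1/t_{\tau_{h+1}}\le1/64$. So (\ref{high}) gives
\[
\E(1/t_{\tau_{h+1}})\le\Big(\frac12+\frac{16}{64}\Big)\E(1/t_{\tau_h}),\qquad\text{whence}\qquad\E(1/t_{\tau_h})\le(3/4)^h .
\]
Let $\tau_h'=\tau_h$ if $\tau_h$ is finite and $\tau_h-1$ is low, and let $\tau_h'=\infty$ otherwise. Each $k$ with $V_k\ne0$ equals exactly one of the stopping times $\tau_h+1$ and $\tau_h'$, $h\ge1$. Moreover,
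\begin{equation}\label{layer}
\E U_{\tau_h+1}+\E U_{\tau_h'}\le C(3/4)^h .
\end{equation}
For the first term, use (\ref{high}). For the second term with $h=1$, use (\ref{low}) with $\varsigma=0$. For $h\ge2$, let $\varsigma=\tau_{h-1}+1$ if that level is low, and $\varsigma=\infty$ otherwise. If $\tau_h'$ is finite, then $\tau_h'-1$ is a low level that is at least $\varsigma$. Also, $P(\varsigma<\infty)\le16\,\E(1/t_{\tau_{h-1}})$ by (\ref{high}). So (\ref{low}) applies again.

\emph{Step 4: one layer.} Restore the index $i$. Let $k_1,\dots,k_n$ be stopping times with values in $\{1,\dots,\bar k\}\cup\{\infty\}$, and put ${\cal U}=\sum_i\E U_{i,k_i}$. We claim that
\begin{equation}\label{one}
\E\sum_ig_iV_{i,k_i}\le4\sqrt{L\,\cal U}.
\end{equation}
Let $A_k=\{i:k_i=k\}$. For $k=0,1,\dots,\bar k$, reveal $Z_k$, and then reveal the $g_i$, $i\in A_k$, in increasing order of $i$. Just before $g_i$ is revealed, its conditional law has a density, because $\cF_k$ is finite. Apply Lemma \ref{known}(a) to this law. We obtain a variable $\gamma_i$ that is standard normal given the past.

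On an atom of $\cF_k$, the order of the coordinates in $A_1\cup\dots\cup A_k$ is fixed. The chain rule for $\KL$ therefore gives
\[
\E\sum_{i\in A_k}(g_i-\gamma_i)^2\le2\,\E\,\KL\big(\mathrm{law}(g\mid\cF_k)\,\|\,N(0,I_n)\big)\le2R_k .
\]
In the rest of this step, sums run over the $i$ with $k_i<\infty$. By the Cauchy--Schwarz inequality and (\ref{budget}),
\[
\E\sum_i(g_i-\gamma_i)V_{i,k_i}\le\Big(\sum_k2\cdot4^{-k}R_k\Big)^{1/2}\Big(\E\sum_i4^{k_i}V_{i,k_i}^2\Big)^{1/2}\le\sqrt{6L\,\cal U}.
\]
The coefficients $b_{i,k_i}$ and $c_{i,k_i}$ are bounded, and they are known before $g_i$ is revealed. Hence $\E\sum_i\gamma_ib_{i,k_i}=0$. For the same reason, for each $j\le p$ and $\lambda>0$,
\[
\E e^{G_j}=1,\qquad\text{where}\quad G_j=\lambda\sum_i\gamma_ic_{i,k_i}x_{ij}-\frac{\lambda^2}2\sum_ic_{i,k_i}^2x_{ij}^2 .
\]
It follows that $\E\sum_jw_jG_j\le\E\max_jG_j\le L$. Since $\sum_jw_jx_{ij}^2\le D_i$,
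\[
\E\sum_i\gamma_ic_{i,k_i}D_i\le\inf_{\lambda>0}\Big(\frac L\lambda+\frac{\lambda\,\cal U}2\Big)=\sqrt{2L\,\cal U}.
\]
This proves (\ref{one}).

Apply (\ref{one}) to each layer of Step 3, replacing times above $\bar k$ by $\infty$. The layers add up to $f_{i,\bar k}$. By (\ref{layer}),
\[
\E\sum_ig_if_{i,\bar k}\le C\sqrt{nL}\sum_{h\ge1}(3/4)^{h/2}.
\]
Let $\bar k\to\infty$ to finish the proof. \qed

\begin{lemma}\label{chaos}
Let $u\ge L$, and let $\varepsilon$ be a vector of $N$ independent uniform signs. Consider at most $e^u$ matrices $A$ of size $N\times N$. Suppose that each satisfies $|A_{ii'}|\le b_i+b_{i'}$ for some vector $b$, which may depend on $A$, with $N^{-1}\sum_ib_i^2\le\beta^2$. Then $\|\max_A|\varepsilon^TA\varepsilon|\|_L\le5e\,uN\beta$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{chaos}.}
We have $\|\varepsilon^TA\varepsilon\|_2\le|\mathrm{tr}A|+\sqrt2\|A\|_{HS}\le5N\beta$. The norm of the maximum is at most $e\max_A\|\varepsilon^TA\varepsilon\|_u$. Now use Lemma \ref{known}(b). \qed

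\noindent\textbf{Proof of Theorem \ref{unif}.}
Condition \textbf{C1} gives, for $u\ge1$,
\begin{equation}\label{tail}
P(|X_j|>M(u))\le1/u,\qquad \E X_j^2\ind(|X_j|>M(u))\le M(u)^2/u .
\end{equation}
Write $M=M(n/L)$, and let a superscript $M$ denote clipping at $\pm M$. Put $r_S(x)=d_S(x,x^M)$. By (\ref{tail}), $\E r_S(X)^2\le\delta_*^2$. The triangle inequality shows that $|\Delta_S^M-\Delta_S|$ and $|W_S^M-W_S|$ are at most $2\delta_*$.

Take at most $n$ independent pairs $(\xi_i,\xi_i')$ of points of $[-M,M]^p$, not necessarily identically distributed, and weights $0\le\omega_i\le3/n$. Then
\begin{equation}\label{emp}
\E\max_S\Big|\sum_i\omega_i\{d_S(\xi_i,\xi_i')-\E d_S(\xi_i,\xi_i')\}\Big|\le C\delta_* .
\end{equation}
Indeed, $d_S(\xi_i,\xi_i')=2M\sqrt{\langle w,x_i\rangle}$, where $w$ is uniform on $S$ and $x_{ij}=(\xi_{ij}-\xi_{ij}')^2/(4M^2)$. Symmetrize, remove the weights by contraction, replace the signs by Gaussian variables, and apply Lemma \ref{gauss} given the pairs.

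Put $\bar W_S=n^{-1}\sum_i\Delta^M_{S|Y_i}$. We apply (\ref{emp}) three times, each time with Jensen's inequality.

First, $\tilde\Delta_S$ is an average, over permutations, of sums over disjoint pairs with weights $1/\lfloor n/2\rfloor\le3/n$. Thus $\E\max_S|\tilde\Delta_S-\Delta_S^M|\le C\delta_*$.

Second, condition on labels for which no $n_k$ equals one. Permuting within classes writes $\tilde W_S$ as an average of sums over disjoint pairs with weights $\hat p_k/\lfloor n_k/2\rfloor\le3/n$. Its conditional mean is $\bar W_S$. So $\max_S|\tilde W_S-\bar W_S|$ has conditional mean at most $C\delta_*$.

Third, $\Delta^M_{S|Y_i}$ is the conditional mean of the distance between two fresh clipped draws from $F_{Y_i}$. Thus $\E\max_S|\bar W_S-W_S^M|\le C\delta_*$.

Each of the three maxima changes by at most $4M/n$ when one of its independent arguments changes. By Lemma \ref{known}(c), each is at most $C\delta_*$ except with probability $1/p$. The probability that some $n_k$ equals one is at most $\sum_knp_k(1-p_k)^{n-1}\le ne^{-(n-1)p_*}$. Outside these events, if $c$ is small enough,
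\begin{equation}\label{good}
\max_S\big(|\tilde\Delta_S-\Delta_S|+|\tilde W_S-W_S|\big)\le C\delta_*\le\sigma/2 .
\end{equation}
Since $W_S\le\Delta_S$ and $\tilde\Delta_S\ge\sigma/2$, we obtain $|\tilde\rho_S-\rho_S|\le2C\delta_*/\sigma$. \qed

\noindent\textbf{Proof of Theorem \ref{screen}.}
Constants may now depend on $\sigma$ and $p_*$. We have $K\le1/p_*$ and $L/n\le\delta_*^2\le c^2$. For small $c$, Chernoff's bound and the preceding proof show that, except with probability $C/p$, both (\ref{good}) and $1/2\le\hat p_k/p_k\le2$ for all $k$ hold. If $q>n/L$, Theorem \ref{unif} gives (\ref{two}). So let $q\le n/L$, and put $M_0=M(q)\le M$. Note that
\begin{equation}\label{comp}
\delta_*\le M_0/\sqrt q,\qquad \delta_q=(M_0/\sqrt q)(qL/n).
\end{equation}

Condition on labels with $1/2\le\hat p_k/p_k\le2$, and fix a class $k$. Let $\xi_1,\dots,\xi_{n_k}$ be its clipped observations, with empirical law $\tilde F_k$. We first show that
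\begin{equation}\label{energy}
\Big\|\max_{|S|\le q}\|\tilde F_k-F_k\|_S^2\Big\|_L\le C\delta_q .
\end{equation}
Two point masses at $x$ and $x'$ are at seminorm distance $\sqrt{2d_S(x,x')}$. By H\"older's inequality, (\ref{tail}) and (\ref{comp}), the clipping bias satisfies
\[
\|F_k-F_k^M\|_S^2\le\Big(\int\sqrt{2r_S}\,dF_k\Big)^2\le2\Big(\int r_S^2\,dF_k\Big)^{1/2}F_k(r_S>0)^{3/2}\le C\delta_*\frac{qL}n\le C\delta_q .
\]
By symmetrization, it remains to bound the $L$th norm of
\[
\max_{|S|\le q}\ n_k^{-2}\sum_{i,i'}\varepsilon_i\varepsilon_{i'}\kappa_S(\xi_i,\xi_{i'}).
\]
There are at most $e^{qL}$ groups in this maximum. Let $\zeta_i$ be $\xi_i$ clipped at $\pm M_0$. We split the kernel into three parts.

The first part is $\kappa_S(\xi_i,\xi_{i'})-\kappa_S(\zeta_i,\zeta_{i'})$. Its absolute value is at most $b_i+b_{i'}$, where $b_i=2d_S(\xi_i,\zeta_i)$. For every $S$,
\[
n_k^{-1}\sum_ib_i^2\le\beta^2:=4\max_jn_k^{-1}\sum_i(\xi_{ij}-\zeta_{ij})^2 .
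\]
The summands on the right lie in $[0,M^2]$ and have means at most $M_0^2/(qp_*)$. Using $e^y\le1+2y$ on $[0,1]$ and a union bound over $j$, we get
\[
P\Big(\frac{\beta^2}4>\frac{2M_0^2}{qp_*}+\frac{M^2(L+y)}{n_k}\Big)\le e^{-y},\qquad y\ge0 .
\]
With (\ref{comp}), this gives $\|\beta\|_L\le CM_0/\sqrt q$. Apply Lemma \ref{chaos} given the data, with $u=qL$. The first part contributes at most $C\delta_q$.

For $x,x'\in[-M_0,M_0]^p$, put $y_j=(x_j-x_j')^2/(4M_0^2)$ and $D=|S|^{-1}\sum_{j\in S}y_j$. The binomial series gives
\[
d_S(x,x')=2M_0\sum_{N\ge1}\alpha_N\{1-(1-D)^N\},\qquad 0<\alpha_N=\frac{\binom{2N}N}{(2N-1)4^N}\le N^{-3/2}.
\]
Insert this in the three distances that define $\kappa_S(\zeta_i,\zeta_{i'})$. The terms with $N>q$ form the second part. Their sum is at most $CM_0/\sqrt q$ in absolute value. By Lemma \ref{chaos} with $u=qL$, they contribute at most $C\delta_q$.

The terms with $N\le q$ form the third part. The function $1-(1-D)^N$ is the average of $1-\prod_{a\le N}(1-y_{j_a})$ over $(j_1,\dots,j_N)\in S^N$. Whatever $S$ is, these functions belong to one list of $p^N$ functions with values in $[0,1]$. By Lemma \ref{chaos} with $u=NL$, the third part contributes at most
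\[
CM_0\sum_{N\le q}N^{-3/2}\,\frac{NL}n\le C\delta_q .
\]
This proves (\ref{energy}).

By Markov's inequality, $\|\tilde F_k-F_k\|_S^2\le C\delta_q$ for all $k$ and all $|S|\le q$, except with probability $K/p$. Let $G_S=\Delta_S-W_S$. Let $\tilde G_S$ be the right side of (\ref{anova}) computed from $\hat p_k$ and $\tilde F_k$. Using each minimizer in the other minimum gives
\[
\tilde G_S\le4G_S+C\delta_q,\qquad G_S\le4\tilde G_S+C\delta_q .
\]
Next,
\[
\tilde G_S=(1-1/n)\tilde\Delta_S-\sum_k\hat p_k(1-1/n_k)\tilde\Delta_{S|k},
\]
which differs from $\tilde\Delta_S-\tilde W_S$ by at most $C(\tilde\Delta_S+\tilde W_S)/n$. Finally, (\ref{good}) gives $\Delta_S/2\le\tilde\Delta_S\le2\Delta_S$ and $\tilde W_S\le2\Delta_S$. Divide by $\tilde\Delta_S$ and use $1/n\le\delta_q$ to obtain (\ref{two}). \qed

\noindent\textbf{Proof of Theorem \ref{lower}.}
We use the laws $P_S$ of Example 3.1 and write $M_0=M(m)$, so that $1\le M_0\le\sqrt m$. The density (\ref{alt}) preserves the law of $Y$ and the law of $(Z,B)$. It also leaves $(Z,B_{S^c})$ independent of $Y$.

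We have $0\le X_j\le1/3$ if $B_j=0$, and $X_j\le M_0$ always. So $|X_j|\le1$ in the bounded case, and $\E\psi(X_j)\le1/9+\theta m\le1$ otherwise. Conditioning on the two copies of $Z$ and using Jensen's inequality gives $\Delta_{\{j\}}\ge1/6$. Thus \textbf{C1} and \textbf{C2} hold. Also, $\Delta_S\le(2\E X_j^2)^{1/2}\le\sqrt2$.

\emph{Size of the signal.} Let $\nu$ be the law of $X$ given $B_S=0$ minus its law given $B_S\ne0$. Then $F_k-F=\eta s(k)a(1-a)\nu$. Since $1/2\le a\le e^{-1/2}$, we have $a(1-a)\ge1/5$, and (\ref{anova}) gives
\[
\Delta_S-W_S\ge\eta^2v\|\nu\|_S^2/25 .
\]
The Gaussian kernel $e^{-td_S^2}$ is positive semidefinite and equals one on the diagonal. With $u=4M_0^2/(9m)$, the Cauchy--Schwarz inequality gives the first step of
\[
\iint e^{-td_S^2}\,d\nu\,d\nu\ge\Big\{\int e^{-td_S(x,0)^2}d\nu(x)\Big\}^2\ge\frac{(1-e^{-tu})^2}4 .
\]
For the second step, condition on $Z$. An activation can only increase $d_S(X,0)^2$, and when $Z=0$ it raises this quantity from zero to at least $u$. Now use the identity $\sqrt y=c_0\int_0^\infty(1-e^{-ty})t^{-3/2}dt$, where $c_0>0$ is a constant. It yields
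\[
\|\nu\|_S^2\ge\frac{c_0}4\int_0^\infty(1-e^{-tu})^2t^{-3/2}dt=\frac{2-\sqrt2}4\sqrt u .
\]
Hence $\rho_S\ge cv\eta^2M_0/\sqrt m\ge cv\delta_q$. In the variant with $Z\equiv0$ and $M_0=1$, the same numerator bound holds and $\Delta_S\le m^{-1/2}$. This gives $\rho_S\ge cv\,mL/n$, as stated in Example 3.1.

\emph{Failure of every rule.} Take $m$ disjoint blocks of $b=\lfloor p/m\rfloor\ge p^{7/8}/2$ predictors. Form $S$ by choosing one member uniformly from each block. Let $\cal R$ be the retained set.

Fix a block and the set $T$ of choices in the other blocks, so that $S=T\cup\{j\}$. Define a law that does not depend on $j$ by
\[
\frac{dQ_T}{dP_0}=1+\eta\,s(Y)\{(1-\theta)\ind(B_T=0)-a\}\ge\frac12 .
\]
This density differs from (\ref{alt}) by $\eta s(Y)\ind(B_T=0)(B_j-\theta)$. Therefore
\[
\chi^2(P_S\|Q_T)\le2\eta^2v\theta\le\frac L{16n},
\]
and the likelihood ratio of the $n$ observations has second moment at most $p^{1/16}$ under $Q_T^n$. By the Cauchy--Schwarz inequality,
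\[
P_S^n(j\in{\cal R})\le p^{1/32}\,Q_T^n(j\in{\cal R})^{1/2}.
\]
Since $|{\cal R}|\le p^{1/4}$, the average of the right side over $j$ in the block is at most $p^{1/32}(p^{1/4}/b)^{1/2}\le\sqrt2\,p^{-9/32}$. Average over $T$ and sum over the $m\le p^{1/8}$ blocks. The mean over $S$ of $P_S^n({\cal R}\cap S\ne\emptyset)$ is at most $2p^{-1/8}$, so some $S$ satisfies this bound. \qed

\noindent\textbf{Proof of the claims in Example 3.2.}
Write $X_{ij}$ for predictor $j$ of observation $i$, and let $M=M(n/L)$. For $x>M$, we have $e^{x-M}\le\psi(x)/\psi(M)$. Hence $\E e^{(|X_j|-M)_+}\le1+L/n$. It follows that
\[
\max_j\sum_i(|X_{ij}|-M)_+\le3L
\]
except with probability $1/p$. On this event, the sample mean of $r_S$ is at most $3L/\sqrt n$ for every $S$. So clipping changes each of $\hat\Delta_S$ and $\hat W_S$ by at most $6L/\sqrt n$. Together with (\ref{good}), this proves the first claim.

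For the second claim, rescale the predictors to mean one, which does not change $\hat\rho_S$. Split them into $n$ blocks of size $\lfloor p/n\rfloor$, and put $A=L/2$. Let $j(i)$ be the first index in block $i$ with $X_{ij}\in[A,A+1]$. All these indices exist except with probability at most $n\exp(-c\sqrt p/n)\to0$. Take $\hat S=\{j(i):Y_i=1\}$.

The selection uses only the labels and the entries of observation $i$ in block $i$. Given these, the remaining entries are still independent standard exponentials. Thus observation $i$, restricted to $\hat S$, equals
\[
A\,\ind(Y_i=1)\,\mathbf e_{j(i)}+\xi_i,
\]
where $\mathbf e_j$ is a coordinate vector and $\E\|\xi_i\|^2\le2n$. The $\xi_i$ change each average of Euclidean distances by $O_P(\sqrt n)=o_P(A)$. Without them, the distance is $\sqrt2A$ within class 1, zero within class 2, and $A$ between the classes. Therefore, in probability,
\[
\hat\rho_{\hat S}\to1-\frac{\sqrt2/2}{\sqrt2/4+1/2}=3-2\sqrt2 .
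\]
\qed

\end{document}
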